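# Certified Backdoor Forgetting in Federated Learning at the Optimal Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The CRFL protocol of Xie, Chen, Chen and Li (2021) defends federated learning against backdoors by clipping the global model to norm $\rho$ and adding Gaussian noise of scale $\sigma$. Its certified radius grows exponentially in the number of clean rounds after the attack, but with exponent at most $e^{-\rho^2/2\sigma^2}$. Later tools raise the exponent to order $\sigma^2/\rho^2$ for convex losses. We show that for a model with $d$ parameters the same protocol achieves, up to lower-order terms, the exponent
$$\lambda^*=\tfrac12\log\Big(1+\frac{d\sigma^2}{\rho^2}\Big)-\frac{\nu}{d}-\log L$$
whenever it is positive. Here $L$ is the Lipschitz constant of one round of local training, and $e^{\nu}$ bounds how much that round shrinks volume. For logistic regression $L=1$ and $\nu$ does not depend on $d$, so the exponent improves by a factor of order $d$. A matching lower bound shows that $\lambda^*$ is asymptotically optimal when $2\le\rho/\sigma=o(d)$. The certificate also covers nonconvex losses, adaptive attacks in every round, and a single trained model.

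## 1 Introduction

In federated learning (FL), a few malicious clients can plant a backdoor in the shared model (Bagdasaryan et al., 2020). Xie et al. (2021) answered this threat with CRFL. For convex smooth losses and one attacked round, their Theorem 1 bounds the size of the backdoors that cannot change a given prediction.

After $n$ clean rounds this radius is proportional to $e^{\lambda n}$. We call $\lambda$ the *forgetting exponent*. Their exponent is $-\frac12\log(2\Phi(\rho/\sigma)-1)$, where $\Phi$ is the standard normal distribution function. For $\rho\ge2\sigma$ this is at most $e^{-\rho^2/2\sigma^2}$. The best general tools available today give order $\sigma^2/\rho^2$, which cannot be improved in dimension one.

We show that large models forget much faster. Noise inflates the volume occupied by the distribution of the model. If local training cannot remove this volume, clipping must. Clipping rescales the model, so it shrinks differences in all directions, including the one that carries the backdoor.

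**Technical Contributions.**

- We prove a certificate for the unchanged protocol with an explicit exponent close to $\lambda^*$ (Theorem 1). In the setting of Xie et al. its radius is always at least twice theirs, even when $\lambda^*\le0$.
- We remove the restrictions to convex losses and to one attacked round, and we certify the model produced by one training run.
- We prove that the exponent is asymptotically optimal, including its leading constant and the threshold at which it vanishes (Theorem 4, Corollary 2).

## 2 Related work

**Certified Defenses against Poisoning.** Cao et al. (2021) certify an ensemble of FL models. Xie et al. (2023) and Saxena et al. (2026) derive certificates from differential privacy, and Rose and Oprea (2026) use $f$-divergences. These methods certify a vote over randomized trainings. Koloskova et al. (2025) apply a one-round contraction argument like that of CRFL to unlearning.

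**Amplification by Iteration.** The shift method of Feldman et al. (2018) gives time-uniform divergence bounds for convex losses (Altschuler and Talwar, 2022; Bok et al., 2024). It also gives mixing in order $\rho^2/\sigma^2$ rounds (Altschuler and Talwar, 2023). For nonconvex losses, Daeijavad and Asoodeh (2026) obtain a mixing time exponential in $(L^2-1)\rho^2/\sigma^2$. These bounds see the domain only through its diameter, and the mixing lower bounds are one-dimensional. We reuse the shift method in Theorem 3. Our gain comes from Theorem 2.

**Contraction at a Curved Boundary.** Boundary curvature is known to pull together reflected Brownian motions driven by the same noise (Cranston and Le Jan, 1989; Burdzy et al., 2006). The uniform measure on a ball has spectral gap of order $d/\rho^2$; see Bonnefont and Joulin (2023) for extensions. Those results concern reversible diffusions. FL rounds are discrete, vary with time and need not be gradient maps, and we know of no earlier bound of our kind for them.

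## 3 Preliminaries

### 3.1 Federated Averaging

There are $N$ clients with weights $p_i\ge0$ summing to one. In round $t$, client $i$ takes $\tau_i$ mini-batch gradient steps of size $\eta_i$ on a loss $\ell(w;z)$, with $w\in\mathbb R^d$. On clean data these steps define a map $\Psi_{t,i}$. The *round map* is
$$\Psi_t(w)=w+\sum_{i}p_i\gamma_i\big(\Psi_{t,i}(w)-w\big).$$
The scale factor $\gamma_i\ge0$ equals $1$ except for attackers in an attacked round. As in Xie et al., the clean reference run uses the same scale factors as the attacked run.

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^m}=(\mathbb E\|X\|^m)^{1/m}$, and $x_+=\max\{x,0\}$.

### 3.2 Threat Model

In round $t$ the attackers add a vector $\Delta_t$ with $\|\Delta_t\|\le a_t$ to the aggregate. The budgets $a_t$ are deterministic. The vector may depend on all data, all mini-batches and all server noise drawn before round $t$.

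The attack of Xie et al. is a special case (Lemma 1). There, in one round $\mathsf{t_{adv}}$, each client $i\le R$ adds a backdoor $\delta_i$ to $q_{B_i}$ of the $n_{B_i}$ samples in each batch.

## 4 Methodology

### 4.1 Training: Clipping and Perturbing

Let $\mathrm{Clip}_\rho(w)=w\min\{1,\rho/\|w\|\}$. From a fixed $\tilde w_0$, the reference run is
$$\bar w_t=\mathrm{Clip}_{\rho_t}(\Psi_t(\tilde w_{t-1})),\qquad \tilde w_t=\bar w_t+\epsilon_t,\qquad t=1,\dots,T.$$
The $\epsilon_t\sim\mathcal N(0,\sigma_t^2I)$ are independent of each other and of the mini-batches. The attacked run, marked by primes, uses the same noise and mini-batches and adds $\Delta_t$ before clipping. The outputs are $\mathcal M(D)=\bar w_T$ and $\mathcal M(D')=\bar w'_T$.

### 4.2 Testing: Parameter Smoothing

A base classifier $h(w;x)$ gives two kinds of votes:
$$H_s^c(w;x)=\mathbb P_{\epsilon_T}[h(w+\epsilon_T;x)=c],\qquad H_e^c(D;x)=\mathbb E\,H_s^c(\mathcal M(D);x).$$
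Their maximizers over $c$ are the *single-run* classifier $h_s$ and the *ensemble* classifier $h_e$. Estimating $H_e$ requires repeated training.

**Comparison of the Two Classifiers.** Xie et al. deploy $h_s$. Their proof bounds a divergence between laws averaged over the training noise, so it certifies $h_e$.

The distinction matters. Take $d=N=1$, $\ell(w;z)=-zw$, clean data $z=0$, $\tilde w_0=0$, $h=\operatorname{sign}(w)$, and a shift $a=\rho/4$ in round 1. With positive probability neither run is ever clipped and $\mathcal M(D)\in(-2a/3,-a/3)$. The two single-run predictions then differ, each with vote at least $\Phi(a/3\sigma)$. Yet their condition holds for large $T$. We therefore certify $h_s$ with a failure probability $\alpha$, and we compare with their theorem on $h_e$.

## 5 Certified Robustness

### 5.1 Pointwise Certified Robustness

**Goal of Certification.** From the votes of the possibly attacked run, we want to conclude that the reference run predicts the same label.

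**Assumption 1 (Round Maps).** There are $L\ge1$ and $\nu\in[0,\infty]$ such that, in every round after the first attacked one, $\Psi_t$ is $L$-Lipschitz and $\operatorname{vol}(\Psi_t^{-1}(A))\le e^\nu\operatorname{vol}(A)$ for all Borel sets $A$. The value $\nu=\infty$ imposes no volume condition.

**Assumption 2 (Server).** $\rho_t\le\rho$ for all $t$, and $\sigma_t\ge\sigma>0$ for $t<T$.

**Main Results.** Fix any $m\ge2$ and put
$$\theta=\frac{d\sigma^2}{\rho^2},\qquad K=1+\frac{\sqrt{d+2\rho^2/\sigma^2}}{m},\qquad 
\lambda=\frac{\frac{d-m}{2}\log(1+\theta)-\nu-\log K}{d+m}-\log L. \tag{1}$$
Let $\Gamma(n)=\min\{L^n,7e^{-\lambda n}\}$ if $\lambda>0$, and $\Gamma(n)=L^n$ otherwise. Set
$$r_t=\sum_{j=1}^{t}a_j\,\Gamma(t-j).$$
Call $(s,u)$ *admissible* if $0\le s<u\le T$ and $a_t=0$ for $t>u$. For such a pair define
$$\mathcal E_{s,u}=\frac12\Bigg[\Big(\sum_{t=s+1}^u\frac{a_t^2}{\sigma_t^2}\Big)^{1/2}+\frac{L^{u-s}\,r_s}{\big(\sum_{t=s+1}^u\sigma_t^2\big)^{1/2}}\Bigg]^2\prod_{t=u+1}^T\Big(2\Phi\Big(\frac{\rho_t}{\sigma_t}\Big)-1\Big).$$
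We say that votes $H$ *favor* $c_A$ if $H^{c_A}\ge\underline{p_A}\ge\overline{p_B}\ge\max_{c\ne c_A}H^c$. We write
$$\varepsilon_{AB}=-\log\Big(1-\big(\sqrt{\underline{p_A}}-\sqrt{\overline{p_B}}\big)^2\Big).$$

**Theorem 1 (General Robustness Condition).** Let Assumptions 1 and 2 hold.

(a) For $\alpha\in(0,1)$, with probability at least $1-\alpha$ the following holds for all test inputs $x$ simultaneously. If $H_s(\mathcal M(D');x)$ favors $c_A$ and
$$\alpha^{-1/m}\,r_T<\frac{\sigma_T}{2}\Big(\Phi^{-1}(\underline{p_A})-\Phi^{-1}(\overline{p_B})\Big),$$
then $h_s(\mathcal M(D');x)=h_s(\mathcal M(D);x)=c_A$.

(b) If $H_e(D';x)$ favors $c_A$ and $\mathcal E_{s,u}<\varepsilon_{AB}$ for some admissible $(s,u)$, then $h_e(D';x)=h_e(D;x)=c_A$.

The next lemma expresses $a_t$, $L$ and $\nu$ through the FL parameters. The *convex case* means that $\ell$ is convex in $w$ and $\eta_i\le1/\beta$, as in Xie et al.

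**Lemma 1.** Let $\nabla_w\ell$ be $\beta$-Lipschitz in $w$ and $L_{\mathcal Z}$-Lipschitz in $z$. Put $\kappa_i=\eta_i\tau_i\beta$ in the convex case and $\kappa_i=(1+\eta_i\beta)^{\tau_i}-1$ otherwise. Let $\kappa$ bound $\sum_ip_i\gamma_i\kappa_i$ in the rounds after the first attack.

1. A round with backdoors $\delta_i$ fits the budget $a_t=\frac{L_{\mathcal Z}}{\beta}\sum_{i\le R}p_i\gamma_i\kappa_i\frac{q_{B_i}}{n_{B_i}}\|\delta_i\|$.
2. One may take $L=1+\kappa$. In the convex case one may take $L=1$, provided those rounds are unscaled or $\kappa\le1$.
3. If $\kappa<1$, one may take $\nu=d\log\frac1{1-\kappa}$. If also $\ell$ is $C^2$ in $w$ and its Hessian has nuclear norm at most $\Lambda$, one may take $\nu=\frac{\Lambda\kappa}{\beta(1-\kappa)}$.

For multi-class logistic regression with $\|x\|\le1$, the Hessian is $(\operatorname{diag}P-PP^\top)\otimes xx^\top$, where $P$ is the softmax output. Thus $\beta=\frac12$ and $\Lambda=1$ in every dimension.

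Substituting Lemma 1 into Theorem 1, with $(s,u)=(T-k,T)$ in part (b), gives explicit radii.

**Corollary 1 (Robustness Condition in Feature Level).** Consider the convex case with $\sigma_t=\sigma$, one attacked round, and $\|\delta_i\|=\|\delta\|$. Let $n=T-\mathsf{t_{adv}}$ and $A=L_{\mathcal Z}\sum_{i\le R}p_i\gamma_i\tau_i\eta_i\,q_{B_i}/n_{B_i}$. Parts (a) and (b) certify all $\|\delta\|$ below, respectively,
$$\mathsf{RAD}_s=\frac{\alpha^{1/m}\sigma\big(\Phi^{-1}(\underline{p_A})-\Phi^{-1}(\overline{p_B})\big)}{2A\,\Gamma(n)},\qquad 
\mathsf{RAD}_e=\max_{1\le k\le n}\frac{\sigma\sqrt{2k\,\varepsilon_{AB}}}{A\,\Gamma(n-k)}.$$

We make five remarks.

1) *Comparison with CRFL.* For one attack of size $a$, the pair $(\mathsf{t_{adv}}-1,\mathsf{t_{adv}})$ gives $\mathcal E=a^2\Pi/(2\sigma_{\mathsf{t_{adv}}}^2)$, where $\Pi$ is the product in $\mathcal E$. By Cauchy–Schwarz, the quantity that Xie et al. compare with $\varepsilon_{AB}$ is at least four times this. So their radius at least doubles under their own hypotheses.

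2) *Comparison with amplification by iteration.* Let $L=1$, $\theta\le1$, $\rho/\sigma=o(d)$ and $\nu=O(1)$, as for logistic regression. Then for suitable $m$, $\lambda$ has order $d\sigma^2/\rho^2$ instead of $\sigma^2/\rho^2$.

3) *Attacks in every round.* Let $L=1$, $\sigma_t=\sigma$, $a_t\le a$ and $0<\lambda\le1$. Then $r_t\le a(1+(1+\log7)/\lambda)\le4a/\lambda$. Taking $u=T$ and $s=(T-\lceil4/\lambda\rceil)_+$ gives $\mathcal E_{s,u}\le10a^2/(\lambda\sigma^2)$ for every $T$. The time-uniform bounds cited in Section 2 have order $a\rho/\sigma^2$. At a fixed vote margin and with $\lambda\asymp\theta$, the tolerated $a$ grows by a factor of order $\sqrt d$.

4) *Nonconvex losses.* If $\theta\le1$ and $\kappa=\theta/8$, Lemma 1 gives $\lambda^*\ge0.09\,\theta$. Here $(L^2-1)\rho^2/\sigma^2\ge d/4$, so the diameter-based mixing bound is exponential in $d$.

5) *Accuracy.* Take one local step of size $\eta$, with unbiased gradients of norm at most $G$. For convex losses, the usual projected SGD recursion bounds the long-run average excess loss over the ball by $d\sigma^2/2\eta+\eta G^2/2$. For logistic regression with $\rho$ fixed, $\sigma=\rho d^{-3/4}$ and $\eta=\sigma\sqrt d$, this tends to zero while remark 2 applies.

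### 5.2 Model Closeness

Theorem 1 rests on two closeness bounds, proved in Appendix A. The first is our main technical result.

**Theorem 2.** Under Assumptions 1 and 2, $\|\bar w_t-\bar w'_t\|_{L^m}\le r_t$ for all $t\le T$.

**Theorem 3.** Under Assumptions 1 and 2, $D_{KL}(\mathrm{Law}(\tilde w_T)\,\|\,\mathrm{Law}(\tilde w'_T))\le\mathcal E_{s,u}$ for every admissible $(s,u)$.

Formula (1) loses its force when $\sigma\ll\rho/d$, and Lemma 1 gives no finite $\nu$ when $\kappa\ge1$. For convex losses, an exponent of order $\min\{\theta,1\}$ is available in these cases too.

**Proposition 1.** Consider the convex case under Assumption 2, with unscaled rounds after the first attack and $\Lambda$ as in Lemma 1. Let $k=\lceil256/\theta\rceil$ and $\nu_0=\Lambda\sum_ip_i\eta_i\tau_i$. If $d\ge\max\{45m,4k\nu_0\}$, then Theorems 1–3 hold with $L=1$ and $\lambda=(\log2)/k$.

### 5.3 Parameter Smoothing

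Two known arguments turn closeness into agreement of predictions.

*Proof of Theorem 1.* (a) Apply Theorem 1 of Cohen et al. (2019) to $w\mapsto h(w;x)$. It states that if $H_s(w';x)$ favors $c_A$, then $h_s(w;x)=c_A$ whenever
$$\|w-w'\|<\tfrac{\sigma_T}{2}\big(\Phi^{-1}(\underline{p_A})-\Phi^{-1}(\overline{p_B})\big).$$
By Theorem 2 and Markov's inequality, $\|\bar w_T-\bar w_T'\|\le\alpha^{-1/m}r_T$ with probability at least $1-\alpha$. This event does not depend on $x$.

(b) We use the KL certificate of Dvijotham et al. (2020) and Xie et al. Suppose the reference ensemble gives some $c\ne c_A$ at least the vote of $c_A$. Apply the Donsker–Varadhan inequality to $z(\mathbf 1\{h=c\}-\mathbf 1\{h=c_A\})$ with $z\ge0$. It shows that the divergence in Theorem 3 is at least
$$-\log\big(1-\underline{p_A}(1-e^{-z})+\overline{p_B}(e^z-1)\big).$$
As $e^{2z}\to\underline{p_A}/\overline{p_B}$ this tends to $\varepsilon_{AB}$, contradicting $\mathcal E_{s,u}<\varepsilon_{AB}$. ∎

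### 5.4 Optimality

Recall that $\lambda^*=\frac12\log(1+\theta)-\nu/d-\log L$. In this subsection $\rho_t=\rho$ and $\sigma_t=\sigma\le\rho/2$.

**Theorem 4.** Let $d\ge2$, $L\ge1$, $0\le\nu<\infty$ and $0<a\le2\rho$. There are a quadratic loss satisfying Assumption 1 (convex if $L=1$), an attack of size $a$ in round 1, a linear classifier and a test input with the following property. For every $n=T-1\ge0$,
$$\|\mathbb E\mathcal M(D')-\mathbb E\mathcal M(D)\|\ \ge\ \underline r_n:=a\sqrt{\frac{\sigma}{e\rho}}\;e^{-n(\lambda^*_++3\sigma/\rho)}.$$
Moreover, the two ensembles predict different labels, although the attacked one has vote margin at least $\underline r_n/(3\rho)$.

Let $\lambda_{\rm opt}$ be the supremum of the exponents $\lambda'$ for which the worst case of $\mathbb E\|\mathcal M(D)-\mathcal M(D')\|$ is $O(e^{-\lambda'n})$. The worst case is over all instances satisfying Assumption 1 with one attack of size $a$, followed by $n$ clean rounds.

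**Corollary 2 (Optimal Exponent).** Let $d\ge16$ and $\zeta=\frac1d+\frac{2\rho^2}{d^2\sigma^2}<1$. Then
$$\lambda^*_+-2\zeta^{3/4}\log(1+\theta)\ \le\ \lambda_{\rm opt}\ \le\ \lambda_+^*+3\sigma/\rho .$$
The same bounds hold for the decay exponent of the smallest vote margin that guarantees agreement of the ensembles. If $2\le\rho/\sigma=o(d)$, both exponents equal $\lambda_+^*+o(\log(1+\theta))$.

Both results are proved in Appendix B.

## 6 Numerical Evaluation

We evaluate the formulas; no models were trained. We use the logistic regression settings of Xie et al., with $\sigma=0.01$, $\eta_i=0.001$, $\|x\|\le1$ and $m=100$. We hold $\rho$ at its value in their attack round.

| Setting | $d$ | $\rho$ | $\nu$ | CRFL exponent | $\sigma^2/\rho^2$ | $\lambda$ in (1) | $\lambda^*+3\sigma/\rho$ |
|---|---|---|---|---|---|---|---|
| LOAN | 819 | 2.15 | 0.155 | $\le e^{-23112}$ | $2.2\cdot10^{-5}$ | 0.005 | 0.023 |
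| MNIST | 7840 | 3 | 0.031 | $\le e^{-45000}$ | $1.1\cdot10^{-5}$ | 0.040 | 0.052 |
| EMNIST | 36848 | 6.5 | 0.073 | $\le e^{-211250}$ | $2.4\cdot10^{-6}$ | 0.041 | 0.047 |

In the MNIST setting, 300 clean rounds multiply the single-run radius by more than $2\cdot10^4$, even after paying for $\alpha=10^{-6}$. The shift method gives a factor of about $\sqrt{300}\approx17$, for the ensemble only.

Holding $\rho$ fixed matters. The experiments of Xie et al. let $\rho_t$ grow linearly, and our bound gives no comparable gain for that schedule.

## 7 Conclusion

Clipping and noise together contract the global model at a rate that grows with its dimension. This yields certificates for single runs, repeated attacks and nonconvex losses, with an asymptotically optimal exponent when $2\le\rho/\sigma=o(d)$. We have not determined the sharp constant when $\sigma\lesssim\rho/d$, or the lower-order behavior at the threshold $\lambda^*=0$.

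# Appendix

Appendix A proves Theorems 2 and 3, Lemma 1 and Proposition 1. Appendix B proves Theorem 4 and Corollary 2.

## A Proofs of Model Closeness

We condition throughout on the mini-batches and on the attackers' private randomness. All bounds are uniform in these, so they survive averaging (for KL, by joint convexity). Let $\varphi_v$ be the density of $\mathcal N(0,vI)$.

### A.1 Problem Definition

Let $\Psi_1,\Psi_2,\dots$ be deterministic maps with the two properties in Assumption 1, and let $\rho_j\le\rho$. For $x_0\in\mathbb R^d$ and independent standard Gaussians $\xi_j$, define
$$y_j=x_j+\sigma\xi_j,\qquad x_j=\mathrm{Clip}_{\rho_j}(\Psi_j(y_{j-1}))=c_j\,\Psi_j(y_{j-1}),\qquad C_n=c_1\cdots c_n, \tag{2}$$
where $c_j\in(0,1]$ is the clipping factor. We first show that $C_n$ is small. We then show that it controls distances.

### A.2 Noise Forces Clipping

**Lemma 2.** Let $0<r\le\rho$, $c(w)=\min\{1,r/\|w\|\}$ and $v\ge\min\{\sigma^2,\rho^2/d\}$. For all $o,y\in\mathbb R^d$,
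$$\int c(w)^{d+m}\,\varphi_v(\mathrm{Clip}_r w-o)\,\varphi_{\sigma^2}(y-\mathrm{Clip}_rw)\,dw\le K\,\varphi_{v+\sigma^2}(y-o).$$

*Proof.* Completing the square gives
$$\varphi_v(x-o)\varphi_{\sigma^2}(y-x)=\varphi_{v+\sigma^2}(y-o)\,\varphi_{s^2}(x-o'),$$
where $s^{-2}=v^{-1}+\sigma^{-2}$ and $o'$ does not depend on $x$. It remains to bound $\int c(w)^{d+m}\varphi_{s^2}(\mathrm{Clip}_rw-o')\,dw$ by $K$.

The ball $\|w\|\le r$ contributes at most $1$. In polar coordinates, its exterior contributes
$$\int_r^\infty\Big(\frac rt\Big)^{d+m}\Big(\frac tr\Big)^{d-1}dt\int_{\|x\|=r}\varphi_{s^2}(x-o')\,dS(x)\le\frac rm\cdot\frac1s .$$
Here we used that every ball has standard Gaussian surface area at most $1$ (Klivans et al., 2008). Finally, $r/s\le\sqrt{d+2\rho^2/\sigma^2}$ by the condition on $v$. ∎

The surface area bound can also be checked directly. A noncentral $\chi$ law is a mixture of central ones. The $\chi$ density with $2t+1$ degrees of freedom has maximum $\sqrt2\,t^te^{-t}/\Gamma(t+\frac12)$, with $\Gamma$ here Euler's function. This decreases in $t$ from the value $\sqrt{2/\pi}$.

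**Lemma 3.** If $\lambda>0$, then $\|L^nC_n\|_{L^m}\le7e^{-\lambda n}$ for all $x_0$ and $n$.

The proof weights each path by its likelihood under a reversed chain, a device familiar from fluctuation theorems (Crooks, 1999).

*Proof.* Put $v=\rho^2/d$ and $k=\lfloor1/\theta\rfloor$. Since $\lambda>0$, (1) gives $m<d$ and $\lambda+\log L\le\theta/2$. Hence $L^{2k}\le e$. For $n\le k$ we have $L^ne^{\lambda n}\le e^{1/2}$, which proves the claim.

Now let $n>k$. Define
$$G_j=\frac{\varphi_{v+\sigma^2}(y_j)}{\varphi_v(x_j)},\qquad W_j=\frac{c_j^{d+m}}{e^\nu K}\times\begin{cases}1,&j\le k,\\ G_j^{-1},&j>k.\end{cases}$$
Let $f_j$ be the density of the measure $A\mapsto\mathbb E[W_1\cdots W_j\mathbf 1\{y_j\in A\}]$. Then
$$f_j(y)=\int f_{j-1}(y')\,W_j\,\varphi_{\sigma^2}(y-x)\,dy',\qquad x=\mathrm{Clip}_{\rho_j}(\Psi_j(y')), \tag{3}$$
where $W_j$ is evaluated at $y_{j-1}=y'$ and $y_j=y$. The volume condition gives
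$$\int F(\Psi_j(y'))\,dy'\le e^\nu\int F(w)\,dw\qquad\text{for all measurable }F\ge0. \tag{4}$$

*Step 1: rounds $j\le k$.* Let $o_0=x_0$ and $o_j=\mathrm{Clip}_{\rho_j}(\Psi_j(o_{j-1}))$. Let $V_0=\sigma^2$ and $V_j=L^2V_{j-1}+\sigma^2$. We claim that
$$f_j(y)\le L^{dj}\varphi_{V_j}(y-o_j).$$
For $j=0$ this is an equality. In (3) we have $\|x-o_j\|\le L\|y'-o_{j-1}\|$, so
$$\varphi_{V_{j-1}}(y'-o_{j-1})\le L^d\varphi_{L^2V_{j-1}}(x-o_j).$$
After inserting the induction hypothesis and this bound, the integrand depends on $y'$ only through $\Psi_j(y')$. Now (4) and Lemma 2 give the claim for $j$. Since $V_k\ge(k+1)\sigma^2$,
$$f_k\le B:=L^{dk}\big(2\pi(k+1)\sigma^2\big)^{-d/2}.$$

*Step 2: rounds $j>k$.* If $f_{j-1}\le B$, then (3), (4) and Lemma 2 with $o=0$ give $f_j\le B$. Therefore $Z=W_1\cdots W_n\,\varphi_{v+\sigma^2}(y_n)$ has $\mathbb EZ\le B$.

Since $\|x_n\|^2\le dv$, we have $\varphi_v(x_n)\ge(2\pi ev)^{-d/2}$. The definition of $Z$ then yields
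$$C_n^{d+m}\le Z\,(e^\nu K)^n(2\pi ev)^{d/2}\prod_{j=k+1}^{n-1}G_j. \tag{5}$$

*Step 3: the factors $G_j$.* Put $\omega=m/d$. A Gaussian integral gives
$$\log\mathbb E[G_j^\omega\mid x_j]=-\frac m2\log(1+\theta)-\frac d2\log\Big(1+\frac{\omega\theta}{1+\theta}\Big)+\frac{\|x_j\|^2}{2v}\cdot\frac{\omega(1+\omega)\theta}{1+(1+\omega)\theta}.$$
Use $\|x_j\|^2\le dv$ and $\log(1+z)\ge z/(1+z)$. The last two terms then sum to at most
$$\frac d2\cdot\frac{\omega^2\theta}{1+(1+\omega)\theta}\le\frac{m\omega}{2}\log(1+\theta).$$
Conditioning successively, we obtain
$$\Big(\mathbb E\prod_{j=k+1}^{n-1}G_j^\omega\Big)^{1/\omega}\le(1+\theta)^{-(n-k-1)(d-m)/2}.$$

*Step 4: conclusion.* Raise (5) to the power $m/(d+m)$ and apply Hölder's inequality with exponents $(d+m)/m$ and $(d+m)/d$. This gives
$$\begin{aligned}\|C_n\|_{L^m}^{d+m}&\le B\,(e^\nu K)^n(2\pi ev)^{d/2}(1+\theta)^{-(n-k-1)(d-m)/2}\\&\le e^{-n(d+m)(\lambda+\log L)}\Big[\frac{e\,L^{2k}(1+\theta)^{k+1}}{(k+1)\theta}\Big]^{d/2}.\end{aligned}$$
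We have $L^{2k}\le e$, $(1+\theta)^k\le e$ and $(k+1)\theta\ge\max\{1,\theta\}\ge(1+\theta)/2$. So the bracket is at most $2e^3<49$. ∎

### A.3 Proof of Theorem 2

Fix the noise in (2) and let $F(x_0)=x_n$. We first show that
$$\|F(x)-F(x')\|_{L^m}\le\Gamma(n)\|x-x'\|. \tag{6}$$
The map $F$ is $L^n$-Lipschitz, so only the case $\lambda>0$ needs an argument.

Consider the pointwise Lipschitz constant $\limsup_{x'\to x}\|F(x')-F(x)\|/\|x'-x\|$, which is submultiplicative under composition. For $\mathrm{Clip}_r$ at $w$ it is at most $c(w)$. Indeed, clipping is nonexpansive, and outside the ball its derivative is $c(w)$ times an orthogonal projection.

So the pointwise constant of $F$ at $x_0$ is at most $L^nC_n(x_0)$. Integrating along the segment,
$$\|F(x)-F(x')\|\le\|x-x'\|\int_0^1L^nC_n\big(x+t(x'-x)\big)\,dt.$$
Minkowski's integral inequality and Lemma 3 give (6).

If $\sigma_t>\sigma$, split off an independent Gaussian of variance $\sigma_t^2-\sigma^2$, condition on it, and absorb it into $\Psi_{t+1}$ as a translation. This changes neither $L$ nor $\nu$, so (6) still holds.

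Now let $\bar w^{(j)}$ be the run that follows the attacked run through round $j$ and is clean afterwards. Then $\bar w_t^{(0)}=\bar w_t$ and $\bar w_t^{(t)}=\bar w'_t$. If $a_j=0$, runs $j-1$ and $j$ coincide. Otherwise their clipped models in round $j$ differ by at most $a_j$ and are determined by $\epsilon_1,\dots,\epsilon_{j-1}$. Conditioning on these and applying (6),
$$\|\bar w_t^{(j)}-\bar w_t^{(j-1)}\|_{L^m}\le a_j\Gamma(t-j).$$
Summing over $j\le t$ proves the theorem. ∎

### A.4 Proof of Theorem 3

We follow the shift method of Feldman et al. (2018) and Bok et al. (2024), starting from the gap given by Theorem 2. For $s\le t\le u$ put
$$S_t=\sum_{j=t+1}^u\sigma_j^2,\qquad g_t=L^{t-s}r_s\,S_t/S_s,$$
and for $s<t\le u$ put $b_t=Lg_{t-1}+a_t$. Then $g_s=r_s$, $g_u=0$ and
$$b_t-g_t=a_t+L^{t-s}r_s\sigma_t^2/S_s\ge0 .$$

Run the attacked process with noise $\epsilon_t+v_t$, and call its clipped models $\hat w_t$. Take $v_t=0$ for $t\le s$, and $v_t=(1-g_t/b_t)(\bar w_t-\hat w_t)$ for $s<t\le u$, with $0/0=0$.

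We claim that the noisy models of this run and of the reference run are within $g_t$ in $L^2$. For $t=s$ this is Theorem 2. If it holds for $t-1$, then $\|\bar w_t-\hat w_t\|_{L^2}\le b_t$. (Up to the first attacked round the incoming gap is zero, so no Lipschitz bound is needed there.) The shift multiplies this gap by $g_t/b_t$, which proves the claim. It also follows that $\|v_t\|_{L^2}\le b_t-g_t$.

Since $g_u=0$, the shifted run has noisy model $\tilde w_u$ in round $u$. Each $v_t$ is a function of the earlier noise, which can be recovered recursively from the earlier shifted noise. Data processing and the chain rule therefore give
$$D_{KL}(\mathrm{Law}(\tilde w_u)\,\|\,\mathrm{Law}(\tilde w_u'))\le\sum_{t=s+1}^u\frac{(b_t-g_t)^2}{2\sigma_t^2}.$$
By Minkowski's inequality this is at most $\mathcal E_{s,u}$ without its product.

After round $u$ the attacked and reference runs use the same Markov kernels. In round $t$, any two inputs lead to Gaussians with covariance $\sigma_t^2I$ whose means are at most $2\rho_t$ apart. So the Dobrushin coefficient is at most $2\Phi(\rho_t/\sigma_t)-1$. As in Xie et al., this coefficient also bounds the contraction of KL, which supplies the product. ∎

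### A.5 Proof of Lemma 1

A local step of client $i$ is $l_i$-Lipschitz, with $l_i=1$ in the convex case and $l_i=1+\eta_i\beta$ otherwise (Hardt et al., 2016). In both cases $\eta_i\sum_{j=0}^{\tau_i-1}l_i^j=\kappa_i/\beta$.

*Part 1.* At any point, poisoning changes one step by at most $\eta_iL_{\mathcal Z}\|\delta_i\|q_{B_i}/n_{B_i}$. Propagate each change through the remaining steps, then sum over steps and attackers.

*Part 2.* The map $\Psi_{t,i}-I$ is $-\eta_i$ times the sum of the batch gradients at the local iterates. So it is $\kappa_i$-Lipschitz, and $\Psi_t-I$ is $\kappa$-Lipschitz. This gives $L=1+\kappa$. In the unscaled convex case, $\Psi_t$ is an average of nonexpansive maps.

For the scaled convex case, let $e$ be the difference of two inputs and $e-E_i$ the difference of their images under $\Psi_{t,i}$. By co-coercivity, a step that changes the difference by $e'$ lowers its squared norm by at least $\|e'\|^2/(\eta_i\beta)$. Summing over steps and using Cauchy–Schwarz gives $\|e-E_i\|^2\le\|e\|^2-\|E_i\|^2/\kappa_i$. Hence $\|E_i\|^2/\kappa_i\le2\langle e,E_i\rangle$. For $E=\sum_ip_i\gamma_iE_i$ and $\kappa\le1$,
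$$\|E\|^2\le\kappa\sum_ip_i\gamma_i\|E_i\|^2/\kappa_i\le2\langle e,E\rangle .$$
So $\|e-E\|\le\|e\|$.

*Part 3.* If $\kappa<1$, then $\Psi_t$ is a bijection whose inverse is $(1-\kappa)^{-1}$-Lipschitz. This gives the first value of $\nu$.

For the second, differentiate the sum of gradients in Part 2. The matrix $D\Psi_t-I$ has nuclear norm at most $\Lambda\kappa/\beta$. Its eigenvalues $\mu_j$ satisfy $|\mu_j|\le\kappa$ and, by Weyl's inequality, $\sum_j|\mu_j|\le\Lambda\kappa/\beta$. Thus
$$\log|\det D\Psi_t|\ge\sum_j\log(1-|\mu_j|)\ge-\frac{\Lambda\kappa}{\beta(1-\kappa)},$$
and a change of variables finishes the proof. ∎

### A.6 Proof of Proposition 1

The value of $\lambda$ entered the proofs only through the conclusion of Lemma 3, so we reprove that conclusion. Let $z_0=x_0$ and $z_j=\Psi_j(z_{j-1}+\sigma\xi_{j-1})$ be the unclipped run. The maps are nonexpansive, and clipping in round $j$ moves the model by at most $\rho(1/c_j-1)$. Hence
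$$\|z_k\|\le\rho+\rho\sum_{j\le k}(1/c_j-1)\le\rho/C_k .$$

Each $D\Psi_j$ has operator norm at most $1$ and, as in A.5, is within $\nu_0$ of $I$ in nuclear norm. So a product of at most $k$ of them has trace at least $d-k\nu_0\ge3d/4$. Gaussian integration by parts gives $\mathbb E\langle z_k,\sum_{j<k}\xi_j\rangle\ge\frac34\sigma kd$. By Cauchy–Schwarz, $\|z_k\|_{L^2}\ge\frac34\sigma\sqrt{kd}$.

The norm $\|z_k\|$ is $\sigma\sqrt k$-Lipschitz in the noise. The Gaussian Poincaré inequality and $d\ge16$ give $\mathbb E\|z_k\|\ge\frac12\sigma\sqrt{kd}$. By Gaussian concentration, $\|z_k\|\ge\frac14\sigma\sqrt{kd}\ge4\rho$ except with probability $e^{-d/32}$. Thus, for every $x_0$,
$$\mathbb EC_k^m\le4^{-m}+e^{-d/32}\le2^{-m}.$$
The Markov property gives $\|C_n\|_{L^m}\le2^{-\lfloor n/k\rfloor}\le2e^{-\lambda n}$. ∎

## B Proofs of Optimality

### B.1 Proof of Theorem 4

**The instance.** Let $b=e^{-\nu/d}$ and $\Psi=\operatorname{diag}(L,b,\dots,b)$. This map is $L$-Lipschitz and has determinant at least $e^{-\nu}$. It is the round map of one client taking one step of size $1$ on
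$$\ell(w;z)=\tfrac12w^\top(I-\Psi)w-\langle z,w\rangle$$
with clean data $z=0$. If $L=1$, this loss is convex and $1$-smooth.

Start at $\tilde w_0=-ae_1/(2L)$ and add the backdoor $ae_1$ to all samples in round 1. Then $\bar w_1'=ae_1/2=-\bar w_1$. From then on, the laws of the two runs are mirror images in the first coordinate. Let $h(w;x)=\operatorname{sign}\langle w,x\rangle$ with test input $e_1$. The attacked run is the chain (2) started at $x_0=ae_1/2$.

**A lift to dimension $d+2$.** We use the classical relation between odd functions of a one-dimensional Gaussian and the radial part of a three-dimensional one. Let $(U_j,V_j)\in\mathbb R^3\times\mathbb R^{d-1}$ follow (2) with the map $\operatorname{diag}(LI_3,bI_{d-1})$, starting from $\|U_0\|=a/2$ and $V_0=0$. Write $(\tilde U_j,\tilde V_j)$ for its noisy iterates, $\hat c_j$ for its clipping factors, and $\hat C_n$ for their product.

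For every $f$ that is bounded on the ball and odd in the first coordinate,
$$\mathbb Ef(x_n)=\frac a2\,\mathbb E\Big[L^n\hat C_n\frac{f(\|U_n\|,V_n)}{\|U_n\|}\Big]. \tag{7}$$
To see this, suppose $\|U_0\|=t>0$. Then $\|\tilde U_0\|$ has density $\frac st(\varphi_{\sigma^2}(s-t)-\varphi_{\sigma^2}(s+t))$ at $s>0$, with $\varphi$ one-dimensional. So for odd $g$ and a standard normal $\xi$,
$$\mathbb Eg(t+\sigma\xi)=t\,\mathbb E\big[g(\|\tilde U_0\|)/\|\tilde U_0\|\big].$$
Apply this to the first coordinate of $f\circ\mathrm{Clip}_\rho\circ\Psi$ and use $\|U_1\|=L\hat c_1\|\tilde U_0\|$. This proves the one-step form of (7) from any starting point with positive first coordinate. The transition operator preserves oddness, so (7) follows by induction.

**The lifted chain is not clipped much.** Let $r^2=\sigma\rho\le\rho^2/2$ and define
$$\psi(s)=\begin{cases}\frac12(s/r^2-1),&0\le s\le r^2,\\ \frac12\log(s/r^2),&s\ge r^2.\end{cases}$$
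This function is increasing and concave, with $\psi'(s)\le\min\{1/2r^2,\,1/2s\}$. Put $\chi_j=1/(L\hat c_j)$, so that $\tilde U_{j-1}=\chi_jU_j$. We claim that
$$\log\chi_j\le\psi(\|\tilde U_{j-1}\|^2)-\psi(\|U_j\|^2)+\Big(\log\frac{b\|\tilde V_{j-1}\|}{L\sqrt{\rho^2-r^2}}\Big)_+ . \tag{8}$$
There are three cases.

- If $\chi_j\le1$, then (8) follows from $\psi'(s)\le1/2s$.
- If $\chi_j>1$ and $\|U_j\|\ge r$, the difference of the $\psi$ terms equals $\log\chi_j$.
- If $\chi_j>1$ and $\|U_j\|<r$, that difference is nonnegative. Clipping has occurred, so $\|V_j\|^2>\rho^2-r^2$. Since $\chi_j=b\|\tilde V_{j-1}\|/(L\|V_j\|)$, the last term is at least $\log\chi_j$.

Condition on $(U_{j-1},V_{j-1})$. By Jensen's inequality,
$$\mathbb E\psi(\|\tilde U_{j-1}\|^2)\le\psi(\|U_{j-1}\|^2+3\sigma^2)\le\psi(\|U_{j-1}\|^2)+\frac{3\sigma}{2\rho}.$$
The last term of (8) is at most
$$\lambda_+^*-\tfrac12\log(1-\sigma/\rho)+\rho^{-1}\big(\|\tilde V_{j-1}\|-\rho\sqrt{1+\theta}\big)_+ .$$
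The middle term here is at most $\sigma/\rho$. The norm $\|\tilde V_{j-1}\|$ has mean at most $\rho\sqrt{1+\theta}$ and variance at most $\sigma^2$, so the third term has mean at most $\sigma/2\rho$.

Sum (8) over $j$ and take expectations. The $\psi$ terms telescope, and $\psi(\rho^2)-\psi(0)=\frac12\log(e\rho/\sigma)$. Hence
$$\mathbb E\sum_{j\le n}\log\chi_j\le n\big(\lambda_+^*+3\sigma/\rho\big)+\tfrac12\log(e\rho/\sigma).$$
By Jensen's inequality, $a\,\mathbb E[L^n\hat C_n]\ge\underline r_n$.

**Conclusion.** Take $f(x)=\langle x,e_1\rangle$ in (7). By mirror symmetry, the two means differ by at least $\underline r_n$.

Next take $f(x)=\Phi(\langle x,e_1\rangle/\sigma)-\frac12$. By concavity, for $0<t\le\rho$,
$$\frac{\Phi(t/\sigma)-\frac12}{t}\ge\frac{\Phi(2)-\frac12}{\rho}\ge\frac1{3\rho}.$$
So the attacked ensemble predicts $+1$ with margin $2\mathbb Ef(x_n)\ge\underline r_n/(3\rho)$. By symmetry the reference ensemble predicts $-1$. ∎

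### B.2 Proof of Corollary 2

The upper bounds follow from Theorem 4.

For the lower bounds, both exponents are nonnegative because distances and margins are bounded. Theorem 2 gives $\lambda_{\rm opt}\ge\lambda$. Theorem 1(b) with $(s,u)=(T-1,T)$ gives the same for the margin, since $\varepsilon_{AB}\ge(\underline{p_A}-\overline{p_B})^2/4$.

Choose $m=d\zeta^{3/4}$, which lies in $[2,d)$. Then $K=1+d\sqrt\zeta/m$ and $d\zeta=1+2/\theta$, so
$$\lambda^*-\lambda\le\frac md\log(1+\theta)+\frac{\sqrt\zeta}{m}=\zeta^{3/4}\Big(\log(1+\theta)+\frac{\theta}{\theta+2}\Big)\le2\zeta^{3/4}\log(1+\theta).$$

Finally, let $2\le\rho/\sigma=o(d)$. Then $d\to\infty$ and $\zeta\to0$. The ratio $(\sigma/\rho)/\log(1+\theta)$ is at most $2\rho/(d\sigma)$ if $\theta\le1$, at most $d^{-1/4}/\log2$ if $1\le\theta\le\sqrt d$, and at most $1/\log d$ if $\theta\ge\sqrt d$. So it also tends to zero. ∎
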